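# The minimum number of predicted outputs for module identification in dynamic networks with correlated noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under correlated disturbances, the local direct method of Ramaswamy and Van den Hof identifies one module of a network by predicting several node signals. We determine how many signals have to be predicted. The networks considered have known topology and noise correlation graph, full-rank noise, strictly proper modules of unrestricted order, and stable subnetworks. Every node may be measured and excited. We define a min-cut number $\lambda$ of the two graphs. For an open dense set of networks, no collection of $\lambda$ or fewer scalar one-step-ahead predictors determines the module, whichever node signals each of them uses and however they are post-processed. One MIMO predictor with $\lambda+1$ outputs, selected in polynomial time, determines it for every network in the class. If the module's output lies on no loop, the selection conditions of the local direct method can be met with at most $\lambda+2$ outputs. With loops, they can require a number of outputs proportional to the network size where one suffices.

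## I. Introduction

In local module identification, one transfer function in a network of linear systems is estimated from a selection of node signals. With uncorrelated disturbances it is enough to predict the output of that module [2], [3]. With correlated disturbances the resulting estimate can be biased. Two remedies are to add predictor inputs [4] and to add predicted outputs [5].

Ramaswamy and Van den Hof [1] combine these remedies in their local direct method and give three algorithms for selecting the signals. Added outputs are costly, since each enlarges the noise model and raises the number of reference signals that their informativity condition requires.

The conditions in [1] are sufficient ones. They leave open whether a better selection of inputs, a structured parametrization, or a combination of separate predictors could avoid the added outputs.

This paper gives the exact minimum number of outputs over all these options, for generic networks in the class of Section II. The main difficulty is the lower bound. One-step-ahead predictors are built from spectral factors, whose ranks cannot be read off from the zero pattern of the spectrum. We show that these factors generically mix all the disturbances in a connected group, however sparse the correlations within it.

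Sections II–IV specify the problem and the graph concepts. Sections V and VI contain the main theorem and its ingredients. Section VII gives the optimal selection algorithm and compares it with [1]. Proofs are in the appendices.

## II. Network and identification setup

Consider a network on the nodes $\mathcal L=\{1,\dots,L\}$,
$$w=G(q)w+r+v,\qquad T:=(I-G)^{-1},$$
with known references $r$, independent of the stationary noise $v$. Two graphs are given: the topology, with edges $k\to l$ and no self-loops, and the undirected correlation graph, with edges $k\sim l$.

The target module is $G_{ji}$. We write $\mathcal N_j$ for the in-neighbors of $j$, and $\mathcal O$ for the out-neighbors of $i$ **other than $j$**. For a rational matrix, $A^*(z)=A(1/z)^T$.

Let $\mathfrak N$ be the set of real rational pairs $(G,\Phi_v)$, of any order, such that:

- **(A1)** $G$ is stable and strictly proper, and $G_{lk}=0$ unless $k\to l$.
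- **(A2)** $(I-G_{\mathcal{ZZ}})^{-1}$ is stable for every $\mathcal Z\subseteq\mathcal L$.
- **(A3)** $\Phi_v$ is finite and positive definite on the unit circle, and its off-diagonal entry $(k,l)$ is zero unless $k\sim l$.

Given (A1), condition (A2) holds for acyclic networks and whenever $\|G\|_\infty<1$. Distances in $\mathfrak N$ are measured by the $\ell_1$ norm of the Fourier coefficients. *Generic* means "on an open dense subset of $\mathfrak N$".

**Definition 1 (predictor, setup).** A *predictor* is specified by a measured set $\mathcal M\subseteq\mathcal L$, an output $y\in\mathcal M$, and a set $\mathcal P\subseteq\mathcal M\setminus\{y\}$. Put $\tilde w=w-Tr$. The prediction error is the residual of the linear least squares estimate of $\tilde w_y(t)$ from $\tilde w_{\mathcal M}(\tau)$, $\tau<t$, and $\tilde w_{\mathcal P}(t)$.

A *setup with $m$ outputs* is a list of $m$ predictors, each with its own $(y,\mathcal M,\mathcal P)$. It is a *MIMO setup* if $\mathcal M$ and $\mathcal P$ are common to all of them and the outputs are distinct. Their set is then denoted by $\mathcal Y$.

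Stacking the $m$ errors gives
$$\varepsilon=F(q)w-W(q)r=W(q)v,\qquad W=FT, \tag{1}$$
where each row of $F$ vanishes outside its measured set. We write $W^{(k)}$ for row $k$ of $W$. Single subscripts on $W$ and $F$ select columns.

**Definition 2.** A setup *determines* $G_{ji}$ at a network if every network in $\mathfrak N$ with the same $F$, the same $W$ and the same spectrum of $\varepsilon$ has the same $G_{ji}$.

Two networks with the same $(F,W)$ give the same prediction errors on every data record, so no prediction error criterion can separate them. The definition allows arbitrary post-processing and full use of both graphs. It also grants all columns of $W$, as if every node were excited.

Direct methods fit a MIMO setup. Indirect methods estimate rows of $T$, which can be recovered from a MIMO setup with $\mathcal Y=\mathcal M$.

## III. Available results and problem specification

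The closest earlier results are the following.

- In [1, Thm. 1], the measured nodes are divided into outputs $\mathcal Y\ni j$ and two sets $\mathcal A,\mathcal B$ of pure inputs. The target is invariant under four conditions:
  - **(C1)** Every path from $i$ to $j$ other than the edge itself, and every loop through $j$, has a measured interior node.
  - **(C2)** No node of $\mathcal A$ is confounded with a node of $\mathcal Y\cup\mathcal B$.
  - **(C3)** $i\in\mathcal A\cup\mathcal Y$.
  - **(C4)** Every path from $i$ or $j$ to $\mathcal B$ has a measured interior node.
- The indirect method of [6] computes the module from entries of $T$. In [7], references and node signals are used together as predictor inputs, followed by post-processing. Our upper bound uses this idea.
- Path conditions for identifiability from all measured signals are given in [8], [9]. The rank test in Proposition 1 extends the test on $T$ in [8] to predictors.
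- The subnetwork method of [10] reduces the number of measured signals through structured predictors, under a separation assumption on the disturbances.

In (C2), two measured nodes are *confounded* if they are reached from nodes $k$ and $l$, with $k=l$ or $k\sim l$, by unmeasured paths. An *unmeasured path* is a directed path, possibly of length zero, whose nodes other than the last are unmeasured.

These results give no lower bound on the number of outputs when further nodes may serve as inputs. Our problem is to find the least $m$ for which some setup determines $G_{ji}$.

## IV. Concepts and notation

Let $b(\mathcal S\to\mathcal M)$ be the maximum number of vertex-disjoint directed paths from $\mathcal S$ to $\mathcal M$, with paths of length zero allowed. By Menger's theorem, it is the least size of a set meeting all such paths. It is also the rank of $T_{\mathcal{MS}}$ when the modules are treated as indeterminates [8].

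**Definition 3 (class, cell).** Given $\mathcal M$, a node is *visible* if it has a directed path to $\mathcal M$. Join two visible nodes $k,l$ if $k\sim l$, or if $k\to l$ and $k\notin\mathcal M$. The connected components are the *classes*. A class $\mathcal C$ together with its measured part $\mathcal C\cap\mathcal M$ is a *cell*.

Classes correspond to the linked confounders of [4] and the c-components of [11]. Confounded nodes lie in the same class.

Let $\mathrm{An}$ consist of $j$ and all nodes with a directed path to $j$. For $k,l\in\mathrm{An}$, write $k\approx l$ if they are equal or connected in the correlation graph restricted to $\mathrm{An}$.

**Definition 4 (chain number).** A *source* is a node $s\in\mathcal O\cap\mathrm{An}$ with $s\approx j$. For $u,u'\in\mathrm{An}\setminus\{j\}$, there is a *step* from $u$ to $u'$ if either

1. $u\to u'$, or
2. $u'\in\mathcal O$ and $u'\approx t$ for some out-neighbor $t\in\mathrm{An}$ of $u$.

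A *chain* is a sequence of one or more nodes, joined by steps, from a source to a node of $\mathcal N_j$. The *chain number* $\lambda$ is the maximum number of vertex-disjoint chains.

By Menger's theorem, $\lambda$ is the least size of a set meeting all chains. One maximum flow computation finds such a set.

Steps of the second kind record a side effect of leaving $u$ unmeasured. Its disturbance then reaches $t$, and this can draw another out-neighbor of $i$ into the class of $j$.

## V. Main results: line of reasoning

**Theorem 1 (minimum number of outputs).** Fix the two graphs and the target, and assume (A1)–(A3).

**(a)** There is an open dense subset of $\mathfrak N$ on which no setup with at most $\lambda$ outputs determines $G_{ji}$. For each network in this subset and each such setup, there are arbitrarily close networks with the same $(F,W)$, the same $\Phi_v$, and a different $G_{ji}$. They differ from it only in modules leaving node $i$.

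**(b)** A MIMO setup with $\lambda+1$ outputs, computable from the graphs in polynomial time, determines $G_{ji}$ at every network in $\mathfrak N$. It needs references at no more than $\lambda+2$ nodes.

The lower bound therefore holds even if the noise spectrum and all other columns of $G$ are known. Every source starts a chain, so a single output generically suffices if and only if there is no source.

**Example 1.** Take the edges $i\to j$ and $i\to a_k\to j$ for $k=1,\dots,n$, with correlations $j\sim a_1\sim a_2\sim\dots\sim a_n$. Each $a_k$ is a chain by itself, so $\lambda=n$. Generically $L-1$ predictors are needed, although $\Phi_v$ is tridiagonal. Deleting the single correlation $j\sim a_1$ reduces this number to one.

The proof has four steps:

1. Reduce Definition 2 to a rank condition on $W$.
2. Place each row of $W$ in a subspace attached to a cell.
3. Show that, generically, a minimal dependence among rows on a set of columns requires these rows to span their entire subspaces on those columns.
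4. Convert the dimension of this span into a set that meets all chains.

## VI. Main results: derivations

### A. Rank condition (Step 1)

**Proposition 1.** At any network in $\mathfrak N$, a setup determines $G_{ji}$ if and only if
$$\operatorname{rank}W_{\mathcal O\cup\{j\}}>\operatorname{rank}W_{\mathcal O} \tag{2}$$
over $\mathbb R(z)$. If (2) fails, there are alternative networks as in Theorem 1(a).

*Proof:* See Appendix A.

### B. Predictors after immersion (Step 2)

With $\mathcal Z=\mathcal L\setminus\mathcal M$ and columns ordered as $(\mathcal M,\mathcal Z)$, put
$$\breve R=\begin{bmatrix}I& G_{\mathcal{MZ}}(I-G_{\mathcal{ZZ}})^{-1}\end{bmatrix}.$$
For a cell, let $R$ consist of the rows $\mathcal C\cap\mathcal M$ of $\breve R$, and put $\Psi=R\Phi_vR^*$. Let $K$ be the monic, stable and stably invertible filter for which $K\Psi K^*=\Lambda$ is constant.

**Proposition 2.** At any network in $\mathfrak N$:

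1. $\breve R$ and $T_{\mathcal{ML}}$ have the same row space at every point of the unit circle.
2. $R$ is determined by the cell, vanishes outside the columns $\mathcal C$, and involves only modules between nodes of $\mathcal C$.
3. A predictor whose output lies in the cell has row $W^{(k)}=CKR$, where $C$ is a constant row depending rationally on $\Lambda$. If $\mathcal P=\emptyset$, then $C=e_y^T$.
4. The rows of a MIMO setup are independent at every point of the unit circle.

*Proof:* See Appendix B.

### C. Generic dependence among predictors (Step 3)

At a point $z_0$, let $V$ denote the complex row space of $R(z_0)$. Write $V_k$ for this space for the cell containing the output of predictor $k$.

**Proposition 3.** There are a point $z_0$ on the unit circle and an open dense set $\mathfrak N_0\subseteq\mathfrak N$ on which the following hold for every setup.

**(a)** Every submatrix of $W$ has the same rank at $z_0$ as over $\mathbb R(z)$.

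**(b)** Stack any rows of $T$ and of the matrices $\breve R$. Each minor of the result is either zero as a rational function of the modules, or nonzero at $G(z_0)$.

**(c)** Let the rows $W^{(k)}(z_0)$, $k\in\mathcal I$, be independent. Suppose their restrictions to a column set $\mathcal S$ are dependent, while every proper subset of these restrictions is independent. Then the span of the restrictions, of dimension $|\mathcal I|-1$, contains $V_k|_{\mathcal S}$ for every $k\in\mathcal I$.

*Proof:* See Appendix C.

### D. Graph conditions (Step 4)

Appendix D derives Theorem 1(a) from these propositions. They also give a complete test for any prescribed MIMO setup, including one restricted to a given set of accessible nodes.

**Theorem 2.** Consider a MIMO setup and a network in $\mathfrak N_0$. If $j$ is not visible, the setup does not determine $G_{ji}$. Otherwise let $\mathcal C$ be the class of $j$, and put $\mathcal S=\mathcal O\cap\mathcal C$. The setup determines $G_{ji}$ if and only if
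$$|\mathcal Y\cap\mathcal C|>b(\mathcal S\to\mathcal M)\quad\text{and}\quad b(\mathcal S\cup\{j\}\to\mathcal M)>b(\mathcal S\to\mathcal M). \tag{3}$$

*Proof:* See Appendix D.

## VII. Algorithm for signal selection: minimum output case

The setup of Theorem 1(b) is obtained as follows.

1. Find a set $\mathcal X$ of $\lambda$ nodes meeting all chains.
2. Let $\mathcal H$ be the set of nodes reachable from a source by zero or more steps without visiting $\mathcal X$.
3. Select $\mathcal M=\mathrm{An}\setminus\mathcal H$, $\mathcal Y=\mathcal X\cup\{j\}$ and $\mathcal P=\emptyset$.
4. Apply references at $\mathcal Y\cup\{i\}$, estimate the predictor, and evaluate
$$G_{ji}=e_j^TW_{\mathcal Y}^{-1}(W_i-F_i). \tag{4}$$

Appendix E proves (4). If the applied references have a positive definite spectrum, their joint spectrum with $w_{\mathcal M}$ is positive definite too. The filters in (4) can then be estimated consistently under the usual regularity conditions, in a model set containing the true predictor [12, Ch. 8].

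The same cut shows how close the conditions of [1] come to the bound.

**Proposition 4.** If $j$ lies on no directed loop, the set $\mathcal M$ above has a partition satisfying (C1)–(C4) with at most $\lambda+2$ outputs.

*Proof:* See Appendix E.

The extra output can be necessary. For two nodes with $i\to j$ and $i\sim j$ we have $\lambda=0$, while (C2) and (C3) force two outputs. The next example shows that the algorithms of [1] can be much further from the bound.

**Example 2.** Take $i\to j$ and, for $k=1,\dots,n$,
$$i\to s_k\to a_k,\qquad i\to s_k'\to a_k,\qquad a_k\to j,\qquad a_k\sim j.$$
The full input algorithm selects the $a_k$ because they are in-neighbors of $j$. The minimum input algorithm selects them because they form the unique smallest set blocking the parallel paths. Both then make them outputs, giving $n+1$ outputs.

Here $\lambda=0$. Conditions (C1)–(C4) hold with $\mathcal Y=\{j\}$, $\mathcal B=\{a_1,\dots,a_n\}$ and all other nodes in $\mathcal A$.

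With loops, the conditions themselves can be far from the bound.

**Example 3.** Take $i\to j$ and, for $k=1,\dots,n$,
$$i\to a_k\to j,\qquad j\to d_k\to j,\qquad d_k\sim j.$$
By (C1) every $d_k$ is measured. It is excluded from $\mathcal A$ by (C2) and from $\mathcal B$ by (C4). Hence every selection allowed by [1] has at least $n+1=L/2$ outputs.

Indirect setups generically need as many. An unmeasured $a_k$ has a column in $T_{\mathcal{ML}}$ proportional to column $j$, so (2) forces all $a_k$ to be measured. One more node is needed to make $j$ visible.

Yet $\lambda=0$, and the algorithm returns $\mathcal M=\mathcal L$ and $\mathcal Y=\{j\}$. Since $i$ is outside the class of $j$, we have $W_i=0$. Thus $G_{ji}=-F_i/W_j$ follows from one output and one reference.

## VIII. Discussion

The lower bound concerns one-step-ahead predictors. It does not cover two-sided filters, or estimators that use other cross-correlations of the data. Causality matters here: in Example 1, rows $j$ and $a_1$ of $\Phi_v^{-1}$ already combine to $e_j^T$, whereas generically all $n+1$ rows of $K$ are needed.

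The alternative networks in Theorem 1(a) may have higher order than the true one, so known order bounds could allow fewer outputs. If some nodes are inaccessible, the lower bound and Theorem 2 remain valid, but the setup of Section VII may be unavailable. We make no claim that this setup minimizes variance or the number of sensors.

## IX. Conclusions

Under (A1)–(A3), with all nodes available for measurement and excitation, a module generically requires exactly $\lambda+1$ one-step-ahead predictors. The move from MISO to MIMO identification is therefore unavoidable within this family whenever $\lambda>0$. When the module's output lies on no loop, the best selection allowed by the local direct method can be improved by at most one output. With loops, the improvement can be from $L/2$ outputs to one.

## Appendix A: Proof of Proposition 1

Column $i$ of $W(I-G)=F$ reads
$$W_jG_{ji}+W_{\mathcal O}G_{\mathcal Oi}=W_i-F_i. \tag{5}$$
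Under (2), there is a rational row $x$ with $xW_{\mathcal O}=0$ and $xW_j=1$. Then $G_{ji}=x(W_i-F_i)$ for every network with these filters.

If (2) fails, there is a rational column $\delta_0$ supported on $\mathcal O\cup\{j\}$, with nonzero entry $j$, such that $W\delta_0=0$. Rescale it to be a polynomial in $z^{-1}$ without constant term.

Let the real polynomial $p(z)$ be a common denominator of the entries of $W\Phi_vT^*e_i$, and put $\eta=p(q^{-1})\tilde w_i$. The cross-spectrum
$$\sum_\tau \mathbb E[\varepsilon(t)\eta(t-\tau)]z^{-\tau}=W\Phi_vT^*e_i\,p(z)$$
is a polynomial in $z$. Hence $\varepsilon(t)$ is orthogonal to the strict past of $\eta$.

Set $\delta=s\,p(1/z)\delta_0$ and $G'=G+\delta e_i^T$. For small real $s\ne0$, we have $(G',\Phi_v)\in\mathfrak N$ and $G'_{ji}\ne G_{ji}$. The Sherman–Morrison formula gives
$$T'=T+T\delta(1-e_i^TT\delta)^{-1}e_i^TT.$$
Since $FT\delta=0$, it follows that $FT'=W$. Thus $\tilde w'=T'v$ satisfies $F\tilde w'=\varepsilon$. Moreover,
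$$\tilde w'-\tilde w=s\,T\delta_0(1-e_i^TT\delta)^{-1}\eta,$$
and the filter acting on $\eta$ is stable and strictly proper. So $\varepsilon(t)$ is orthogonal to $\tilde w'(\tau)-\tilde w(\tau)$ for all $\tau\le t$.

Each row of $F$ therefore satisfies the orthogonality conditions of its predictor in the new network. These conditions determine the filter, because the spectrum of $\tilde w'$ is positive definite. Hence $F$, $W$ and $\varepsilon$ are unchanged. ∎

## Appendix B: Proof of Proposition 2

Eliminating $w_{\mathcal Z}$ as in [3] gives $T_{\mathcal{ML}}=(I-\breve G)^{-1}\breve R$, where
$$\breve G=G_{\mathcal{MM}}+G_{\mathcal{MZ}}(I-G_{\mathcal{ZZ}})^{-1}G_{\mathcal{ZM}}.$$
By (A1) and (A2), $I-\breve G$ is monic and stable, with stable inverse $T_{\mathcal{MM}}$. This proves item 1. It also shows that $\tilde w_{\mathcal M}$ and $\breve Rv$ have the same innovation $\xi$.

As a formal power series in the modules, entry $(\mu,u)$ of $\breve R$ sums the walks from $u$ to $\mu$ whose nodes other than the last are unmeasured. These walks stay in the class of $\mu$, which proves item 2.

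No correlation edge joins different classes. Hence $\breve R\Phi_v\breve R^*$ is block diagonal over cells, as are its canonical whitening filter and innovation covariance. The part of $\xi$ belonging to a cell is $KRv$.

The prediction error is $\xi_y(t)$ minus its projection on $\xi_{\mathcal P}(t)$. Only the cell of $y$ contributes to this projection, which proves item 3. In a MIMO setup, the rows $C$ of a cell contain an identity block in the output columns. Item 4 follows because $KR$ has full row rank on the circle. ∎

## Appendix C: Proof of Proposition 3

We use the following elementary fact.

**Lemma 1.** Let $B$ have rank $\rho$. Suppose all its minors of order $\rho+1$ have derivative zero in the direction $\dot B$. If $xB=0$, then $x\dot B$ lies in the row space of $B$.

*Proof:* Change bases so that $B=\operatorname{diag}(I_\rho,0)$. The hypothesis says that the lower right block of $\dot B$ is zero. ∎

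The idea is to perturb $\Phi_v$ at long lags while keeping $\Phi_v(z_0)$ fixed. This moves $W(z_0)$ along linear vector fields. We then take their Lie brackets, as in controllability arguments for bilinear systems [13].

**1. Analyticity.** Work in the algebra of matrix functions with absolutely summable Fourier coefficients. Let $[\cdot]_+$ denote the strictly causal part and $[\cdot]_0$ the constant part. Linearizing $K\Psi K^*=\Lambda$, with $\Theta=\dot KK^{-1}$ strictly causal, gives
$$\Theta\Lambda+\Lambda\Theta^*+K\dot\Psi K^*=\dot\Lambda.$$
Its unique solution is
$$\Theta=-[K\dot\Psi K^*]_+\Lambda^{-1},\qquad \dot\Lambda=[K\dot\Psi K^*]_0, \tag{6}$$
and is bounded in terms of $\dot\Psi$. By the analytic implicit function theorem, $K$, $\Lambda$ and $W$ depend real-analytically on the network.

The set $\mathfrak N$ is open in its normed linear span. It is connected, because $G(z/s)$, $s\in[0,1]$, joins $G$ to $0$, and the admissible spectra form a convex set. By continuation along line segments, an analytic function on $\mathfrak N$ is either identically zero or nonzero on an open dense set.

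**2. Choice of $z_0$ and $\mathfrak N_0$.** There are finitely many predictors, and hence finitely many minors of matrices $W$ to consider. For each minor that is a nonzero rational function at some network, fix such a network. Choose a nonreal $z_0$ on the unit circle at which none of these functions vanishes.

Require on $\mathfrak N_0$ that all these minors be nonzero at $z_0$. The remaining minors vanish identically for all networks, so (a) holds. We can also require (b), since $G(z_0)$ ranges over all sufficiently small complex matrices with the given topology.

For each cell put
$$\Pi=(R^*\Psi^{-1}R)(z_0).$$
This matrix is Hermitian, positive semidefinite, and has row space $V$. Under (b), $\Pi_{ll}>0$ exactly when $l\in\mathcal C$. At $G=0$, $\Phi_v=I$, its diagonal is the indicator of $\mathcal C\cap\mathcal M$. Two distinct cells thus have different diagonals at some network. We finally require on $\mathfrak N_0$ that distinct cells have different diagonals.

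These finitely many requirements define an open dense set.

**3. Vector fields.** Fix a network in $\mathfrak N_0$. Keep $G$ fixed, and let $\mathfrak F$ be the set of admissible spectra that agree with $\Phi_v$ at $z_0$. All spaces $V$ and matrices $\Pi$ are constant on $\mathfrak F$.

Let $\mathcal J$ be the ideal of complex polynomials on $\bigoplus_kV_k$ that vanish at $W(z_0)$ for every spectrum in $\mathfrak F$. A tuple $N$ of endomorphisms, one on the space $V$ of each cell, defines a linear vector field by acting on each row through its cell. Let $\mathfrak g$ be the set of tuples for which differentiation along this field maps $\mathcal J$ into itself. It is a complex Lie algebra.

Let $E$ be skew-Hermitian with the zero pattern of (A3). Since $1,z_0$ form a real basis of $\mathbb C$, there are bounded sequences of real matrices $E_{0,n},E_{1,n}$ with this pattern such that
$$A_n(z)=z^{-n}(E_{0,n}+zE_{1,n})\quad\text{satisfies}\quad A_n(z_0)=E.$$
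For any $\Phi\in\mathfrak F$, the spectrum $\Phi+s(A_n+A_n^*)$ lies in $\mathfrak F$ for small real $s$. Differentiating at $s=0$ gives
$$K\dot\Psi K^*=(KR)A_n(KR)^*+(KR)A_n^*(KR)^*.$$
As $n\to\infty$, the part of the first term at lags $\le0$ tends to zero in norm. So does the part of the second term at lags $\ge0$.

By (6), $\dot\Lambda\to0$, and therefore $\dot C\to0$. At $z_0$ we also have $\Theta\to-KRER^*K^*\Lambda^{-1}$. Using $K^*\Lambda^{-1}K=\Psi^{-1}$, we obtain
$$\dot W^{(k)}(z_0)\longrightarrow-W^{(k)}(z_0)E\Pi .$$

Every polynomial in $\mathcal J$ has derivative zero along these perturbations, at every $\Phi\in\mathfrak F$. The tuple of maps $a\mapsto aE\Pi$ therefore belongs to $\mathfrak g$. Taking complex linear combinations, $\mathfrak g$ contains the tuples
$$N_{hl}:a\mapsto a_h\,e_l^T\Pi\qquad\text{for }h=l\text{ or }h\sim l.$$

**4. One cell.** We show that $\mathfrak g$ projects onto $\operatorname{End}(V)$. On this cell define $N_{hl}$ by the same formula for all $h,l\in\mathcal C$. These maps span $\operatorname{End}(V)$. Acting on the right, they satisfy $N_{hl}N_{h'l'}=\Pi_{lh'}N_{hl'}$.

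Call $h,l$ related if both $N_{hl}$ and $N_{lh}$ lie in the projection of $\mathfrak g$. This relation is reflexive and symmetric, and it contains the correlation edges. It is transitive because
$$[N_{hl},N_{lu}]=\Pi_{ll}N_{hu}-\Pi_{uh}N_{ll}.$$
It also holds whenever $\Pi_{hl}\ne0$, because
$$[N_{hh},N_{ll}]=\Pi_{hl}N_{hl}-\Pi_{lh}N_{lh},$$
$$[N_{hh},[N_{hh},N_{ll}]]=\Pi_{hh}(\Pi_{hl}N_{hl}+\Pi_{lh}N_{lh})-2|\Pi_{hl}|^2N_{hh}.$$

Consider the connected components of the graph on $\mathcal C$ given by the nonzero entries of $\Pi$. Since the rows of $\Pi$ span $V$, setting all entries outside one component to zero maps $V$ into itself.

An element of $V$ is determined by its measured entries. Row $\mu$ of $R(z_0)$ has only one nonzero measured entry, namely entry $\mu$. It must therefore vanish on every component not containing $\mu$. By (b), every node with an unmeasured path to $\mu$ is then related to $\mu$.

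If $u\to l$ within $\mathcal C$ and $u$ is unmeasured, both nodes have unmeasured paths to a common measured node, so they are related. By Definition 3, all nodes of $\mathcal C$ are related, as required.

**5. Several cells.** We use the argument of Goursat's lemma. For each cell with $\dim V\ge2$, the algebra $\mathfrak g$ maps onto the simple Lie algebra $\operatorname{End}(V)/\mathbb CI$. The kernel is a maximal ideal.

The map $N_{ll}$ has rank at most one and trace $\Pi_{ll}$. Its adjoint action on this quotient therefore has spectral radius $\Pi_{ll}$. Two cells with the same kernel would have the same diagonal of $\Pi$, which is excluded on $\mathfrak N_0$. The kernels are thus distinct.

Fix one such cell. Each other kernel maps onto a nonzero ideal of its quotient, and hence onto the whole quotient. An iterated bracket of the other kernels lies in their intersection and still maps onto that quotient. So $\mathfrak g$ maps onto the direct sum of all the quotients. Taking commutators shows that $\mathfrak g$ contains every tuple of traceless endomorphisms.

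**6. Proof of (c).** Let $B$ be the submatrix of $W(z_0)$ with rows $\mathcal I$ and columns $\mathcal S$. It has rank $|\mathcal I|-1$, and a left null vector $x$ with no zero entries. Its minors of order $|\mathcal I|$ vanish at a network in $\mathfrak N_0$, hence at all networks. They therefore lie in $\mathcal J$.

Choose the cell of some $k\in\mathcal I$. Let $N$ be any endomorphism of its space $V$, extended by zero on the other cells. The minors have derivative zero along the traceless part of $N$, by part 5. They also have derivative zero along its scalar part, which only rescales rows.

By Lemma 1, $(aN)|_{\mathcal S}$ lies in the row space of $B$, where $a=\sum x_kW^{(k)}(z_0)$ is summed over the rows of $\mathcal I$ in this cell. The rows are independent, so $a\ne0$. As $N$ varies, $aN$ ranges over all of $V$. ∎

## Appendix D: Proofs of Theorem 1(a) and Theorem 2

Fix a network in $\mathfrak N_0$ and evaluate all matrices at $z_0$.

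Suppose that a setup determines $G_{ji}$. By Propositions 1 and 3(a), some combination $a=\sum_{k\in\mathcal I}x_kW^{(k)}$ has $a_{\mathcal O}=0$ and $a_j=1$. Choose $\mathcal I$ minimal, so that all $x_k\ne0$.

No nontrivial combination of these rows vanishes on $\mathcal O\cup\{j\}$, since it could be used to eliminate an index from $\mathcal I$. The rows are therefore independent, and $x$ spans the relations among their restrictions to $\mathcal O$. Proposition 3(c) gives
$$\dim\sum_{k\in\mathcal I}V_k|_{\mathcal O}\le|\mathcal I|-1. \tag{7}$$

**Proof of Theorem 1(a).** Let $\mathcal M_k$ be the measured set of predictor $k$, and $\mathcal C_k$ the class of its output. The set $\mathcal I_1=\{k\in\mathcal I:j\in\mathcal C_k\}$ is nonempty because $a_j=1$. Put
$$\mathcal S=\mathcal O\cap\bigcap_{k\in\mathcal I_1}\mathcal C_k,\qquad \mathcal M_*=\bigcup_{k\in\mathcal I_1}\mathcal M_k.$$

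Form a matrix $B$ by stacking $T_{\mathcal M_*\mathcal L}$ and the matrices $R$ of the cells of all $k\in\mathcal I\setminus\mathcal I_1$. For $k\in\mathcal I_1$, the columns $\mathcal S\cup\{j\}$ lie in $\mathcal C_k$. On these columns, $V_k$ equals the row space of $T_{\mathcal M_k\mathcal L}$, by Proposition 2.

Thus the row space of $B$ agrees with $\sum_{k\in\mathcal I}V_k$ on $\mathcal S\cup\{j\}$. By (7), $\operatorname{rank}B_{\mathcal S}\le|\mathcal I|-1$. The vector $a$ supplies a row $x'$ with $x'B_{\mathcal S}=0$ and $x'B_j=1$.

For $u\in\mathcal N_j$, differentiate $B$ with respect to the entry $G_{ju}$. The derivative of $T$ is $Te_je_u^TT$. The other rows of $B$ vanish in column $j$ and do not involve $G_{ju}$, since their classes omit $j$. Hence
$$\dot B_{\mathcal S}=B_jT_{u\mathcal S}.$$
By Proposition 3(b), the minors of $B_{\mathcal S}$ that vanish at $G(z_0)$ vanish identically. Lemma 1 then places $T_{u\mathcal S}=x'\dot B_{\mathcal S}$ in the row space of $B_{\mathcal S}$. Consequently,
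$$b(\mathcal S\to\mathcal M_*\cup\mathcal N_j)=\operatorname{rank}T_{\mathcal M_*\cup\mathcal N_j,\,\mathcal S}\le|\mathcal I|-1.$$

Let $\mathcal X$ be a set of at most $|\mathcal I|-1$ nodes meeting all paths from $\mathcal S$ to $\mathcal M_*\cup\mathcal N_j$. We claim that it meets every chain.

For $k\in\mathcal I_1$, all of $\mathrm{An}$ is visible, so nodes related by $\approx$ lie in one class. Suppose a chain avoids $\mathcal X$. We show by induction that each of its nodes

- lies in $\mathcal C_k$ for every $k\in\mathcal I_1$, and
- is reached from $\mathcal S$ by a directed path avoiding $\mathcal X$.

The first node is a source, so it lies in $\mathcal S$ and has both properties. If $u$ has them, then $u\notin\mathcal M_*$. Its out-neighbors in $\mathrm{An}$ therefore lie in all these classes. A step of the first kind extends the path. A step of the second kind leads to a node of $\mathcal S$. This completes the induction.

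The last node of the chain lies in $\mathcal N_j$, contradicting the choice of $\mathcal X$. Hence $\lambda\le|\mathcal I|-1$, and the setup has at least $\lambda+1$ outputs. For smaller setups, Proposition 1 provides the alternative networks. ∎

**Proof of Theorem 2.** If $j$ is invisible, then $W_j=0$ and (2) fails. Otherwise, rows in different classes have disjoint supports, so only the rows $\mathcal Y\cap\mathcal C$ matter in (2).

Let $V$ be the space of their cell, and put $\rho=b(\mathcal S\to\mathcal M)$ and $\rho'=b(\mathcal S\cup\{j\}\to\mathcal M)$. By Propositions 2 and 3(b), these are the dimensions of $V|_{\mathcal S}$ and $V|_{\mathcal S\cup\{j\}}$.

If the setup determines $G_{ji}$, then $a\in V$ gives $\rho'>\rho$, and (7) gives $|\mathcal Y\cap\mathcal C|>\rho$.

Conversely, assume (3). If these independent rows had rank at most $\rho$ on $\mathcal S\cup\{j\}$, their restrictions would contain a minimal dependent subset. Proposition 3(c) would then make their rank at least $\rho'>\rho$, a contradiction. Their rank on $\mathcal S$ is at most $\rho$, so (2) holds. ∎

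## Appendix E: Proofs of Theorem 1(b) and Proposition 4

Use the sets of Section VII. The visible nodes are exactly $\mathrm{An}$, and the unmeasured ones among them form $\mathcal H$. Let $\mathcal C'$ consist of all $k\in\mathrm{An}$ such that $k\approx j$, or $k\approx t$ for an out-neighbor $t\in\mathrm{An}$ of a node of $\mathcal H$. We need three facts.

- **(F1)** $\mathcal H\cap\mathcal N_j=\emptyset$, since $\mathcal X$ meets all chains. Thus $i$ is measured, and every out-neighbor in $\mathrm{An}$ of a node of $\mathcal H$ lies in $\mathcal H\cup\mathcal X$.
- **(F2)** $\mathcal O\cap\mathcal C'\subseteq\mathcal H\cup\mathcal X\subseteq\mathcal C'$. Indeed, by minimality of $\mathcal X$, the set $\mathcal H\cup\mathcal X$ consists exactly of the sources and the nodes one step from $\mathcal H$. Both inclusions now follow from Definition 4.
- **(F3)** $\mathcal C'$ is a union of classes. It is closed under $\approx$ and contains both ends of every edge from $\mathcal H$ to $\mathrm{An}$.

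**Proof of Theorem 1(b).** By Proposition 2, $W_{\mathcal Y}$ is a principal submatrix of a monic filter, so it is invertible over $\mathbb R(z)$. Put $a=e_j^TW_{\mathcal Y}^{-1}W$. Then $a_j=1$ and $a_{\mathcal X}=0$. By (F2) and (F3), $a$ vanishes outside $\mathcal C'$.

The matrix $F=W(I-G)$ vanishes in the columns $\mathcal H$. With (F1), this gives $a_{\mathcal H}(I-G_{\mathcal{HH}})=0$, and hence $a_{\mathcal H}=0$. By (F2), $a_{\mathcal O}=0$.

Multiplying (5) by $e_j^TW_{\mathcal Y}^{-1}$ yields (4). This formula uses only the columns $\mathcal Y\cup\{i\}$ of $W$. The sets are found by graph searches and one maximum flow computation. ∎

**Proof of Proposition 4.** Take
$$\mathcal Y'=\mathcal Y\cup(\{i\}\cap\mathcal C'),\qquad \mathcal B=(\mathcal M\cap\mathcal C')\setminus\mathcal Y',\qquad \mathcal A=\mathcal M\setminus\mathcal C'.$$
Condition (C3) holds by construction, and (C2) follows from (F3). A parallel path without a measured interior node would have its last interior node in $\mathcal H\cap\mathcal N_j$, contrary to (F1). There are no loops through $j$, so (C1) holds.

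For the same reason, no path leads from $j$ to $\mathcal B\subseteq\mathrm{An}\setminus\{j\}$. Finally, suppose a path from $i$ to $\mathcal B$ has no measured interior node. Its second node lies in $\mathcal H\cup\mathcal B$, and hence in $\mathcal O\cap\mathcal C'$. By (F2) and (F1), the path ends in $\mathcal X$, which is disjoint from $\mathcal B$. This contradiction proves (C4). ∎
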